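\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Hardness Proof for Counterfactual Explanation\\ of the Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Shapley value ranks one data owner above another, a counterfactual explanation is a smallest transfer of data entries that reverses the ranking. Si and Pei introduced this problem and sketched a proof of its NP-hardness, using a utility function with a size penalty and a binary tie-breaking code, followed by three cases. We give a complete proof that needs none of these. After one singleton is added to a set cover instance, the transfers that reverse the ranking are exactly the covers. Our utility function takes only the values $0$ and $1$ and, unlike the earlier one, is monotonic, as the model requires. The same reduction handles any fixed number of owners and rules out constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$.
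\end{abstract}

\section{Introduction}\label{sec:intro}

A useful dataset is often assembled from the holdings of several parties. These parties form a \textbf{data coalition}, and a market that sells their joint product must decide how much each of them deserves. The Shapley value~\cite{shapley} is a standard answer, but it does not tell an owner which records put a competitor ahead. For that purpose, Si and Pei~\cite{sipei} propose the \textbf{counterfactual explanation}: a smallest set of entries that the leading owner must hand over to fall behind. Their main theorem, which motivates their heuristic algorithms, states that finding such a set is NP-hard. This paper asks: \textbf{what is the simplest reason for this hardness?}

A small example contains the answer. A buyer wants a collection of maps that shows every town in a country, and pays nothing for an incomplete collection. Clara owns all the maps and Dev owns none. To overtake Clara, Dev must receive a complete collection, and Clara must be left without one. The first requirement is set cover. The second looks like a complication. However, if some town appears on just one map, then Clara and Dev cannot both have complete collections, so the second requirement follows from the first.

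This observation proves the theorem of Si and Pei in full. We keep their setting of two owners and a set cover instance, and replace their size penalty, tie-breaking code, and case analysis by one indispensable entry. The only external result that the proof uses is the NP-hardness of set cover.

Section~\ref{sec:prob} states the problem and gives the entire proof. Section~\ref{sec:cons} derives consequences for more owners and for approximation. Section~\ref{sec:related} compares the proof with earlier work, Section~\ref{sec:ext} discusses its scope and a submodular variant, and Section~\ref{sec:con} sums up.

\section{Problem Formulation and the Hardness Proof}\label{sec:prob}

We use the model of~\cite{sipei}. Let $\mathbb{D}$ be a finite set of \textbf{data entries} and $\mathbb{O}$ a finite set of \textbf{data owners}. Each owner holds a subset of $\mathbb{D}$, possibly empty, and one symbol denotes both the owner and that subset. A \textbf{utility function} $U:2^{\mathbb{D}}\to\mathbb{R}$ satisfies $U(\emptyset)=0$ and is \textbf{monotonic}: $X\subseteq Y$ implies $U(X)\le U(Y)$. For a \textbf{coalition} $\mathcal{S}\subseteq\mathbb{O}$, we write $U(\mathcal{S})$ for the utility of the union of its members' data. The \textbf{Shapley value} of an owner $O$ is
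\begin{equation}\label{eq:shapley}
\psi(O)=\mathbb{E}_\pi\bigl[U(P^\pi_O\cup\{O\})-U(P^\pi_O)\bigr],
\end{equation}
where $\pi$ is a uniformly random ordering of $\mathbb{O}$ and $P^\pi_O$ consists of the owners that come before $O$.

Let $A$ and $B$ be owners with $\psi(A)>\psi(B)$. Transferring $\Delta A\subseteq A$ changes their datasets to $A\setminus\Delta A$ and $B\cup\Delta A$ and leaves all other owners unchanged. We call $\Delta A$ \textbf{feasible} if the Shapley values $\psi'$ after the transfer satisfy
\[
\psi'(A\setminus\Delta A)<\psi'(B\cup\Delta A).
\]
A \textbf{counterfactual explanation} is a feasible set of minimum size, and the \textbf{counterfactual explanation problem} is to find one. The input lists the datasets and gives a Boolean circuit that evaluates $U$. Since the circuit answers utility queries in polynomial time, our results also apply to algorithms that call $U$ as a black box.

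A set cover instance consists of a finite universe and a collection of sets whose union is that universe. A \textbf{cover} is a subcollection with the same union. Deciding whether there is a cover with at most $k$ sets is NP-complete~\cite{karp}, so finding a smallest cover is NP-hard.

\begin{theorem}[Complexity]\label{thm:main}
The counterfactual explanation problem is NP-hard, even with two owners and a monotonic utility function with values in $\{0,1\}$.
\end{theorem}

\begin{proof}
Given a set cover instance, add a new element $z$ to the universe and the set $\{z\}$ to the collection. The new covers are exactly the old covers with $\{z\}$ added, so finding a smallest one is still NP-hard. Take the sets of the enlarged collection as the data entries. Owner $A$ holds all of them and owner $B$ holds none. Let $U(X)=1$ if $X$ is a cover and $U(X)=0$ otherwise. Then $U$ is monotonic, $U(\emptyset)=0$, and a circuit for $U$ can be built in polynomial time.

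When there are just two owners, holding $X$ and $Y$, Equation~\ref{eq:shapley} reads $\psi(X)=\frac12\bigl(U(X)+U(X\cup Y)-U(Y)\bigr)$, and symmetrically for $Y$. Hence
\begin{equation}\label{eq:two}
\psi(X)-\psi(Y)=U(X)-U(Y).
\end{equation}
Thus $\psi(A)>\psi(B)$, and $\Delta A$ is feasible if and only if $\Delta A$ is a cover and $A\setminus\Delta A$ is not. The first condition implies the second, because every cover contains the entry $\{z\}$. Therefore the counterfactual explanations are exactly the smallest covers.
\end{proof}

\section{Consequences of the Reduction}\label{sec:cons}

Theorem~\ref{thm:main} does not depend on anything below. In this section we show that neither relaxing optimality nor changing the number of owners removes the difficulty.

\subsection{Approximating Counterfactual Explanations}

Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates set cover within a constant factor; see~\cite[Corollary~1.5]{dinursteurer} for a sharp logarithmic bound. Our reduction identifies all feasible transfers, so this carries over.

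\begin{corollary}[Approximation]\label{cor:approx}
Let $c\ge1$ be a constant. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a feasible transfer of size at most $c$ times the minimum, even under the restrictions of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
If the original set cover instance has optimum $t\ge1$, the constructed instance has optimum $t+1$. Removing $\{z\}$ from a feasible transfer of size at most $c(t+1)$ leaves a cover of the original instance of size at most $2ct$.
\end{proof}

\subsection{Coalitions with More Data Owners}

The general form of Equation~\ref{eq:two} is the differential Shapley value formula of~\cite{sipei}, which restates a lemma of Jia et al.~\cite[Lemma~1]{jia}. For completeness, we derive it by the standard device of exchanging two owners, which avoids any algebra with binomial coefficients.

\begin{theorem}[Differential Shapley Value~\cite{jia,sipei}]\label{thm:diff}
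Let $A,B$ be distinct owners and $n=|\mathbb{O}|$. For $\mathcal{S}\subseteq\mathbb{O}\setminus\{A,B\}$, put $d(\mathcal{S})=U(\mathcal{S}\cup\{A\})-U(\mathcal{S}\cup\{B\})$. Then
\[
\psi(A)-\psi(B)=\sum_{\mathcal{S}\subseteq\mathbb{O}\setminus\{A,B\}}
\frac{d(\mathcal{S})}{(|\mathcal{S}|+1)\binom{n-1}{|\mathcal{S}|+1}},
\]
and the coefficients of the terms $d(\mathcal{S})$ sum to $1$.
\end{theorem}

\begin{proof}
Let $\pi$ be a uniformly random ordering and obtain $\pi'$ by exchanging $A$ and $B$. Then $\pi'$ is also uniform. Put $\mathcal{R}=P^\pi_A\setminus\{B\}$. The pair $(P^\pi_A,P^{\pi'}_B)$ is either $(\mathcal{R},\mathcal{R})$ or $(\mathcal{R}\cup\{B\},\mathcal{R}\cup\{A\})$. Either way, the marginal contribution of $A$ in $\pi$ minus that of $B$ in $\pi'$ equals $d(\mathcal{R})$. Hence $\psi(A)-\psi(B)=\mathbb{E}[d(\mathcal{R})]$.

Now delete $B$ from $\pi$. We have $\mathcal{R}=\mathcal{S}$ exactly when $\mathcal{S}\cup\{A\}$ fills the first $|\mathcal{S}|+1$ of the remaining $n-1$ positions, with $A$ last among them. The probability of this event is the stated coefficient.
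\end{proof}

\begin{corollary}[Fixed Number of Owners]\label{cor:owners}
For every fixed number $n\ge2$ of owners, it is NP-complete to decide, given an instance and an integer $k$, whether a feasible transfer of size at most $k$ exists. This holds even when $U$ has values in $\{0,1\}$ and the initial datasets are nonempty and pairwise disjoint.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, give $B$ and each of $n-2$ new owners one private entry that $U$ ignores. Before and after any transfer, $d(\mathcal{S})=d(\emptyset)$ for all $\mathcal{S}$. By Theorem~\ref{thm:diff}, Equation~\ref{eq:two} still holds for the two owners being compared. So $A$ starts ahead, and the feasible transfers are still the covers. For membership in NP, Theorem~\ref{thm:diff} checks a proposed transfer with $2^{n-1}$ evaluations of $U$.
\end{proof}

\section{Related Work}\label{sec:related}

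The closest work, and the only earlier hardness argument for this problem that we know of, is the proof sketch of Si and Pei~\cite[Theorem~1]{sipei}. The choice of set cover, the use of sets as entries, and the pair of a full and an empty owner are theirs. For a collection $S_1,\ldots,S_m$, their utility is $0$ on non-covers and
\[
U(X)=m-|X|+\sum_{S_i\in X}2^{\,i-m-1}
\]
on covers. The size penalty and the binary code decide which owner leads when both hold a cover. The sketch then separates three cases according to the number and sizes of the covers. In our instances the two owners never both hold a cover, so these steps disappear.

The change also closes two gaps, both visible for $S_1=\{1,2\}$, $S_2=\{2,3\}$, $S_3=\{1,3\}$. First, this instance has several covers, each using more than half of the sets, so it falls under none of the three cases. This gap is easy to repair, since the cover of greatest utility is a smallest cover and beats its complement. Second, $U(\{S_1,S_2\})=11/8$ exceeds $U(\{S_1,S_2,S_3\})=7/8$, so the utility violates the monotonicity assumption of the model. Passing to the monotonic closure $U^*(X)=\max_{Y\subseteq X}U(Y)$ considered in~\cite{sipei} does not give an efficient reduction. On the full collection, the integer part of $U^*$ is $m$ minus the set cover optimum, so evaluating $U^*$ is already NP-hard. Theorem~\ref{thm:main} establishes hardness within the monotonic model, with a utility that is easy to evaluate.

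Our ingredients are familiar in cooperative game theory. If the entries are viewed as players, the indicator of covers is a single-task skill game in the sense of Bachrach and Rosenschein~\cite{bachrach}, and $\{z\}$ is a veto player. It is a textbook fact that a simple game with a veto player is proper, meaning that no two disjoint coalitions both win; see Taylor and Zwicker~\cite{taylor} for these notions. Molinero, Riquelme, and Serna~\cite[Theorem~6]{molinero} use set cover to show that computing the minimum size of a winning coalition in an influence game is NP-hard. Our contribution is the observation that one veto entry turns the two-owner counterfactual problem into a problem of this kind. For the hardness of counterfactual explanations of model predictions, a different problem, see Artelt, Olsen, and Tierney~\cite{artelt}.

\section{Limitations and Extensions}\label{sec:ext}

Like the original theorem, Theorem~\ref{thm:main} is a worst-case statement in which the utility function is part of the input. It does not settle the complexity for a particular learning task, such as logistic regression. We also do not claim membership in NP when the number of owners is unbounded.

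One may wonder whether the hardness depends on an all-or-nothing utility. A similarly short argument shows that it survives diminishing returns. In a \textbf{coverage utility}, every entry is labeled by a finite set, and $U(X)$ is the size of the union of the labels in $X$. Such a function is monotonic and submodular.

\begin{proposition}[Coverage Utility]
The counterfactual explanation problem is NP-hard for two owners and a coverage utility.
\end{proposition}

\begin{proof}
Take a set cover instance with $r\ge2$ elements, $m$ sets, and a bound $k\le m$. For each set, give $A$ exactly $k+1$ distinct entries labeled by that set. Give $B$ one entry labeled $\{z\}$, where $z$ is a new element. Since $U(A)=r>1=U(B)$, Equation~\ref{eq:two} gives $\psi(A)>\psi(B)$.

If $|\Delta A|\le k$, then $A$ keeps a copy of every set, so $U(A\setminus\Delta A)=r$, while $U(B\cup\Delta A)=1+U(\Delta A)$. By Equation~\ref{eq:two}, such a transfer is feasible exactly when its labels cover all $r$ elements. Hence a feasible transfer of size at most $k$ exists if and only if a cover of size at most $k$ exists.
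\end{proof}

\section{Conclusion}\label{sec:con}

With two data owners, the Shapley value ranks the owners by the utilities of their own datasets. If the task is to cover a universe and one entry is indispensable, an empty owner overtakes a full one exactly by receiving a cover. These two facts prove that counterfactual explanation is NP-hard, even where the Shapley values themselves are trivial to compute. A natural next question is which utilities used in data markets admit efficient algorithms with provable guarantees.

\end{document}
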